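\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}
\newcommand{\ip}[2]{\langle#1|#2\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\textbf{Non-feedback measurement compression with quantum side information: lower costs, the optimal region, and its uncomputability}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

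\begin{abstract}
Wilde, Hayden, Buscemi, and Hsieh gave a single-letter region for the classical communication and common randomness needed to simulate a quantum measurement when the receiver holds quantum side information and the sender need not learn the outcome. Their rates are achievable, but we show that they are not optimal. The gap is unbounded even for two-qubit sources, as the number of outcomes grows.

We prove a stronger coding theorem, in which the receiver acts on his side information and restores it only on average. A smoothed multi-letter version of it gives the exact region for every finite-dimensional source and instrument. When the side information is classical, we prove that the single-letter version is already optimal, with a cardinality bound, and we show that the strong converse fails. For general quantum side information, we prove that no algorithm approximates the communication cost without common randomness to within one bit. The single-letter formula therefore has no computable replacement that is valid for all sources.
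\end{abstract}

\section{Introduction}

The outcome of a quantum measurement depends partly on the system measured and partly on chance. One can weigh these two contributions by asking Alice, who holds the system, to produce the outcome in the laboratory of a distant Bob. What depends on the system has to be communicated, while the rest can be drawn from randomness that the two share in advance. Winter's measurement compression theorem \cite{W04} determines both costs in the limit of many copies.

Wilde, Hayden, Buscemi, and Hsieh \cite{WHBH} extended this theorem to a source $\rho^{AB}$ of which Bob holds the part $B$. He may use $B$, provided that he returns it with the correct correlations to the outcome $X$ and to a purifying reference $R$. In a \emph{feedback} simulation Alice also learns $X$, and their Theorem~12 shows that a communication rate $r$ and a common randomness rate $s$ suffice exactly when $r\geq I(X;R|B)$ and $r+s\geq H(X|B)$. Their final result, Theorem~14, concerns \emph{non-feedback} simulation. It asserts that the optimal region is the union of
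\begin{equation}
r\geq I(W;R|B),\qquad r+s\geq I(W;XR|B),\label{eq:old}
\end{equation}
over all ways of performing the measurement as a measurement of $A$ with outcome $W$, followed by a classical channel $p(x|w)$.

Several works have built on these results. Berta, Renes, and Wilde \cite{BRW} treated arbitrary inputs, without side information. Leditzky, Wilde, and Datta \cite{LWD} proved a strong converse for the feedback communication rate $I(X;R|B)$. Anshu, Jain, and Warsi \cite{AJW} gave one-shot protocols, recovered (\ref{eq:old}) from them, and quoted it as optimal. One-shot protocols for several links appear in \cite{CPS}.

In the protocol behind (\ref{eq:old}), Bob uses $B$ only to decode a message gently. The task allows more. Bob may change the state of $RB$ substantially for each message, so long as the average over messages is correct. The converse argument in \cite[Section~6]{WHBH} does not cover this possibility. Its sum-rate bound applies data processing to Bob's instrument with the simulated outcome as a spectator, although that outcome is produced by the instrument. This does not affect the achievability of (\ref{eq:old}) or the feedback theorem. It does leave the non-feedback region undetermined, and we address that problem here. All systems are finite-dimensional, and our results are the following.

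\begin{itemize}
\item We give a single-letter achievable region that contains (\ref{eq:old}), and show that its smoothed multi-letter version is the optimal region for every source (Theorem~\ref{thm:general}). For a certain qubit measurement with $N$ outcomes, (\ref{eq:old}) demands $r+s\geq\log N-2$ on an open set of two-qubit sources, although $(r,s)=(2,0)$ is achievable for all of them.

\item We prove that the new single-letter region is optimal whenever $B$ is classical in $\rho^{AB}$ (Theorem~\ref{thm:classical}). In this class too, the improvement over (\ref{eq:old}) is unbounded.

\item We show that the strong converse fails (Theorem~\ref{thm:strong}). For a qubit source with classical side information, vanishing error requires $r+s\geq\log N-1$, while one bit per copy and no common randomness give error below $0.47$.

\item We prove that the least achievable $r$ at $s=0$ is uncomputable for general sources (Theorem~\ref{thm:uncomputable}). The sources underlying the proof give Bob a classical variable and a single qubit.
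\end{itemize}

Our code uses the soft-covering method of Cuff \cite{Cuff}, together with decoding from side information as in \cite{WHBH}. For classical sources with no purifying reference, Yassaee, Gohari, and Aref \cite{YGA} already let the output depend on the side information. Our examples rest on state merging \cite{HOW}, whose relation to mixtures of unitaries appears in \cite{SVW,YM}. The uncomputability proof combines $\mathrm{MIP}^*=\mathrm{RE}$ \cite{MIP} with ideas from the work of Haagerup and Musat on the asymptotic quantum Birkhoff property \cite{HM}. Undecidability results for channel capacities have appeared recently \cite{BMZ,UQC}. They concern other tasks, and we do not use them.

\section{Measurement compression with an active receiver}

\subsection{Information processing task}

Let $\psi^{ABR}$ purify $\rho^{AB}$, and let $\cN^{A\to A'X}$ be an instrument with a classical output $X$ for Bob and an output $A'$ that stays with Alice. The target state is $\omega^{A'XRB}\equiv\cN(\psi)$. The non-feedback criterion of \cite{WHBH} discards Alice's output, so it corresponds to trivial $A'$, and $\cN$ is then a POVM $\Lambda$. Feedback corresponds to an $A'$ that contains a copy of $X$.

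A \emph{code} for $n$ copies uses a shared random variable $M$, uniform on a set $\cM$. Depending on $M$, Alice applies an instrument $A^n\to A'^nL$ and sends the outcome $L\in\cL$. Depending on $L$ and $M$, Bob applies an instrument $B^n\to X^nB^n$. The parties share no entanglement besides the source. The \emph{error} is the distance between the final state of $A'^nX^nR^nB^n$ and $\omega^{\otimes n}$. Throughout, the distance between states is half the trace norm of their difference, and logarithms are binary.

A pair $(r,s)$ of nonnegative numbers is \emph{achievable} if, for every $\epsilon>0$ and all sufficiently large $n$, some code has error at most $\epsilon$, $\log|\cL|\leq n(r+\epsilon)$, and $\log|\cM|\leq n(s+\epsilon)$. We write $C(\rho,\cN)$ for the least $r$ such that $(r,0)$ is achievable.

\subsection{Measurement compression theorem}

\begin{definition}
An \emph{$\epsilon$-scheme} consists of a finite ensemble $\{p(w),\theta_w^{A'RB}\}$ with $\sum_wp(w)\theta_w^{RB}=\psi^{RB}$, and instruments $\cD_w^{B\to XB}$, such that the states
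\[
\theta\equiv\sum_wp(w)\proj{w}^W\otimes\theta_w,\qquad
\sigma\equiv\sum_wp(w)\proj{w}^W\otimes\cD_w(\theta_w)
\]
satisfy $\frac12\|\sigma^{A'XRB}-\omega\|_1\leq\epsilon$. The region $\cR_\epsilon(\rho,\cN)$ consists of the nonnegative pairs $(r,s)$ such that, for some $\epsilon$-scheme,
\begin{align}
r&\geq I(W;R|B)_\theta,\label{eq:r}\\
r+s&\geq I(W;A'XRB)_\sigma-I(W;B)_\theta.\label{eq:sum}
\end{align}
\end{definition}

The first term of (\ref{eq:sum}) is evaluated after Bob acts, and the second before. For trivial $A'$, the choice $\cD_w(\cdot)=\sum_xp(x|w)\proj{x}\otimes(\cdot)$ recovers (\ref{eq:old}).

\begin{theorem}[Optimal rate region]\label{thm:general}
Let $\rho^{AB}$ be any source and $\cN$ any instrument, and let $r,s\geq0$.
\begin{enumerate}
\item[(a)] If $(kr,ks)\in\cR_0(\rho^{\otimes k},\cN^{\otimes k})$ for some $k\geq1$, then $(r,s)$ is achievable.
\item[(b)] The pair $(r,s)$ is achievable if and only if, for every $\epsilon>0$ and all sufficiently large $k$,
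\[
\bigl(k(r+\epsilon),k(s+\epsilon)\bigr)\in\cR_\epsilon(\rho^{\otimes k},\cN^{\otimes k}).
\]
\end{enumerate}
\end{theorem}

Part (b) is a multi-letter statement whose content lies in the direct half. Section~\ref{sec:classical} reduces it to one letter for classical side information, and Section~\ref{sec:uncomputable} shows that it cannot be made computable in general.

\subsubsection{Examples}\label{sec:examples}

For $N\geq2$, let $\Lambda^{(N)}$ be the qubit POVM with elements
\[
\Lambda_x=\tfrac2N\proj{e_x},\qquad\ket{e_x}=\tfrac1{\sqrt2}\bigl(\ket0+e^{2\pi ix/N}\ket1\bigr),\qquad x=1,\dots,N.
\]
These have rank one, and no two are proportional. In any decomposition $\Lambda_x=\sum_wp(x|w)\Gamma_w$ with $\Gamma_w\geq0$, the outcome $X$ is therefore a function of $W$. So if $\rho^A$ has full rank, (\ref{eq:old}) demands $r+s\geq H(X|B)$.

\emph{A shared classical bit.} Let $\ket\psi=(\ket{000}+\ket{111})/\sqrt2$, for which $H(X|B)=\log N$. Let $W$ be the result of measuring $A$ in the basis $\ket\pm$. Each $\theta_w^{RB}$ is a Bell state, so Bob holds a purification of $R$ and can prepare $\omega^{XRB}$ for either value of $w$ (Lemma~\ref{lem:uhlmann}). The right sides of (\ref{eq:r}) and (\ref{eq:sum}) are $1$ and $0$. Hence $(1,0)$ is achievable for every $N$.

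\emph{An open set of sources.} Let $\rho^{AB}$ be any two-qubit state with $H(A|B)<0$. It is entangled, so $\rho^A$ has full rank. Each outcome has probability at most $2/N$, so (\ref{eq:old}) demands $r+s\geq H(X)-1\geq\log N-2$. But when $H(A|B)<0$, state merging transfers $A$ to Bob by one-way classical communication at rate $I(A;R)\leq2$, with no additional entanglement \cite{HOW}. Bob can then measure $A$ himself, so $(2,0)$ is achievable.

This example also shows that $\cR_\epsilon$ cannot be replaced by $\cR_0$ in part (b). Suppose that $\rho^{AB}$ has full rank, and realize a $0$-scheme on $k$ copies by a POVM $\{\Gamma_w\}$. The scheme reproduces the target on a purification of a full-rank state, so the channel $A^kB^k\to X^kB^k$ that it implements equals $\Lambda^{\otimes k}\otimes\mathrm{id}$. All its Kraus operators for the outcome $x^k$ are then proportional to $\bra{e_{x^k}}\otimes\one$. Thus $W$ determines $X^k$, and the right side of (\ref{eq:sum}) is at least $H(X^k)-k\geq k(\log N-2)$.

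\subsection{Achievability proof}

Repeating an $\epsilon$-scheme $b$ times can increase its error to $b\epsilon$. We therefore need a code for which the number of repetitions does not depend on the scheme or its dimensions. Put $\Delta\equiv|A'||X||R||B|$ and $D\equiv\log\Delta+3$.

\begin{lemma}\label{lem:uniform}
For each $\delta\in(0,1)$ there is an integer $b_0$, depending on $\delta$ alone, with the following property. Take any source and scheme, and any $r,s\geq0$ satisfying (\ref{eq:r}) and (\ref{eq:sum}). For all $b\geq b_0$ there is a code for $b$ copies whose output is within $\delta$ of $(\sigma^{A'XRB})^{\otimes b}$, with $\log|\cL|\leq b(r+\delta D)$ and $\log|\cM|\leq b(s+\delta D)$.
\end{lemma}

\begin{proof}
Let $\eta=\delta D/7$, and choose index sets of sizes
\[
|\cL|=\lceil2^{b(r+6\eta)}\rceil,\qquad
|\mathcal J|=\lceil2^{b(I(W;B)_\theta-3\eta)}\rceil,\qquad
|\cM|=\lceil2^{bs}\rceil.
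\]
The stated size bounds hold once $b\eta\geq1$, and $\eta\geq3\delta/7$. By (\ref{eq:r}) and (\ref{eq:sum}),
\[
|\cL||\mathcal J|\geq2^{b(I(W;RB)_\theta+3\eta)},\qquad
|\cL||\mathcal J||\cM|\geq2^{b(I(W;A'XRB)_\sigma+3\eta)}.
\]
Draw codewords $w^b(l,j,m)$ independently from $p^{\otimes b}$, and write $\theta_{ljm}$ and $\cD_{ljm}$ for the corresponding tensor products. By Lemma~\ref{lem:cover}, each of the following has expectation at most a number $\beta$ that tends to zero as $b\to\infty$, at a speed depending only on $\delta$:
\begin{enumerate}
\item the distance of the average of $\theta_{ljm}^{R^bB^b}$ over $(l,j)$ from $(\psi^{RB})^{\otimes b}$, averaged over $m$;
\item the average error in identifying $j$ from $\theta_{ljm}^{B^b}$, given $(l,m)$;
\item the distance of the average of $\cD_{ljm}(\theta_{ljm})$ over $(l,j,m)$ from $(\sigma^{A'XRB})^{\otimes b}$.
\end{enumerate}
Fix a codebook for which their sum is at most $3\beta$.

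Bob estimates $j$ by the POVM in item 2, using the square roots of its elements as Kraus operators. If his estimate is $\hat\jmath$, he applies $\cD_{l\hat\jmath m}$. Consider first the idealized state in which $(L,J,M)$ is uniform and $A'^bR^bB^b$ is in the state $\theta_{LJM}$. Item 2, the gentle measurement lemma (Lemma~\ref{lem:gentle}), and item 3 show that Bob's output on this state is within $O(\sqrt\beta)$ of $(\sigma^{A'XRB})^{\otimes b}$, with an absolute constant.

By item 1, the marginal of the idealized state on $MR^bB^b$ is within $3\beta$ of the product of a uniform $M$ and $(\psi^{RB})^{\otimes b}$. Lemma~\ref{lem:uhlmann} gives a state with exactly this product marginal, classical on $LJM$, within $\sqrt{6\beta}$ of the idealized one. By the same lemma, Alice can prepare it with an instrument $A^b\to A'^bLJ$ depending on $M$. She does so and sends $L$. The total error is $O(\sqrt\beta)$.
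\end{proof}

For $k$ copies of the source, the constant in Lemma~\ref{lem:uniform} is $k\log\Delta+3\leq kD$. To prove part (a), apply the lemma to the given scheme with $b=\lfloor n/k\rfloor$. Alice measures the fewer than $k$ remaining copies and sends their outcomes uncompressed. For large $n$ the error is at most $\delta$, and the rates exceed $r$ and $s$ by at most $\delta D+o(1)$.

For the direct half of (b), fix $\delta$ and put $b=b_0(\delta)$ and $\epsilon=\delta/b$. For large $n$, apply the lemma to an $\epsilon$-scheme on $k=\lfloor n/b\rfloor$ copies, and treat the fewer than $b$ remaining copies as before. The error is at most $\delta+b\epsilon=2\delta$, and the rates exceed $r$ and $s$ by at most $\epsilon+\delta D+o(1)$. In both cases $\delta$ is arbitrary.

\subsection{Converse}

A code with error at most $\epsilon$ is itself an $\epsilon$-scheme with $W=LM$. Since $M$ is independent of $R^nB^n$,
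\begin{equation}
I(W;R^n|B^n)_\theta=I(L;R^n|B^nM)_\theta\leq\log|\cL|.\label{eq:codeconverse}
\end{equation}
The right side of (\ref{eq:sum}) is at most $H(W)\leq\log|\cL||\cM|$. This completes the proof of Theorem~\ref{thm:general}.

\section{Measurement compression with classical side information}\label{sec:classical}

\subsection{Single-letter theorem}

Suppose now that $\rho^{AB}=\sum_zp(z)\rho_z^A\otimes\proj z^B$. We may take $R=R'Z$ and
\[
\ket\psi=\sum_z\sqrt{p(z)}\,\ket{\psi_z}^{AR'}\ket z^Z\ket z^B.
\]
Bob must still preserve the coherence between $B$ and the reference, so in general he cannot simply read $z$.

\begin{theorem}[Classical side information]\label{thm:classical}
For a source of this form and any instrument $\cN$, the set of achievable pairs is $\cR_0(\rho,\cN)$. It suffices to use schemes in which $W$ takes at most $2\Delta^2+1$ values.
\end{theorem}

The first example of Section~\ref{sec:examples} belongs to this class. Data processing gives $I(W;R|B)_\theta\geq I(X;R|B)_\omega=1$ for each of its $0$-schemes, so its region is exactly $\{r\geq1,\ s\geq0\}$.

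\subsection{Converse for classical side information}

Achievability is Theorem~\ref{thm:general}(a). For the converse we choose the auxiliary variable as Wyner and Ziv do \cite{WZ}, and pass to the limit by compactness as in \cite{Cuff}. Take codes with error $\epsilon=o(1)$ and rates at most $r+o(1)$ and $s+o(1)$, viewed as schemes with $W=LM$.

Let $T$ be uniform on $\{1,\dots,n\}$, let $J$ be the result of measuring the registers $Z_t$ with $t\neq T$, and put $U\equiv(W,T,J)$. Let $\tilde\theta$ be the resulting state of $UA'_TR_TB_T$ before Bob acts. Its marginal on $R_TB_T$ is $\psi^{RB}$. Given $U$, Bob's other systems are in the known basis state $\ket J$. We may thus define an instrument on $B_T$ that appends $\ket J$, applies $\cD_W$, and keeps the $T$th outputs. The resulting state $\tilde\sigma$ is also what we get by measuring $J$ in $\sigma$ and keeping the $T$th copy, because Bob's action commutes with measurements of the reference. Hence we have an $\epsilon$-scheme on one copy.

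For the communication rate,
\begin{align*}
\log|\cL|&\geq nH(R|B)_\psi-H(R^n|B^nW)_\theta\\
&\geq nH(R|B)_\psi-\sum_tH(R_t|B^nW)_\theta\\
&=nI(U;R|B)_{\tilde\theta}.
\end{align*}
The inequalities are (\ref{eq:codeconverse}) and strong subadditivity. For the equality, note that tracing out $R_{t'}$ leaves $B_{t'}$ classical and equal to the value that a measurement of $Z_{t'}$ would give.

For the sum rate, abbreviate $O\equiv A'XR$. Measurements of $Z^n$ and $B^n$ always agree in $\omega^{\otimes n}$, so they agree with probability at least $1-\epsilon$ in $\sigma$. Let $J'$ be the result of measuring Bob's output systems $B_t$ with $t\neq T$. Then
\begin{align*}
\log|\cL||\cM|&\geq H(O^n|B^n)_\sigma-H(O^n|B^nW)_\sigma\\
&\geq nH(O|B)_\omega-\sum_tH(O_t|B^nW)_\sigma-o(n)\\
&\geq nH(O|B)_\omega-nH(O_T|B_TWTJ')-o(n)\\
&\geq nI(U;O|B)_{\tilde\sigma}-o(n).
\end{align*}
The first step holds because $W$ is classical. The second uses continuity (Lemma~\ref{lem:afw}) and strong subadditivity, and the third is data processing. In the last we replace $J'$ by $J$ and $\omega$ by $\tilde\sigma^{OB}$. Each replacement moves the state by at most $\epsilon$, so Lemma~\ref{lem:afw} applies with the fixed dimension $|O|$.

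It remains to compare $I(U;B)$ before and after Bob acts. We have $\tilde\theta^{UB}=\sum_{u,z}p(u,z)\proj u\otimes\proj z$, where $p(u,z)$ is the law of $U$ and the measured $Z_T$. Bob cannot change this law. After he acts, $B_T$ passes the test $\proj{Z_T}$ with probability at least $1-\epsilon$. So $\tilde\sigma^{UB}$ is within $\sqrt\epsilon$ of $\tilde\theta^{UB}$, and $I(U;B)_{\tilde\sigma}=I(U;B)_{\tilde\theta}+o(1)$. Our one-copy scheme therefore satisfies (\ref{eq:r}) and (\ref{eq:sum}) up to $o(1)$.

Finally, a scheme is a probability distribution on the compact set of pairs $(\theta_u,\cD_u)$. Its constraints and both bounds are determined by the averages of
\[
\theta_u^{RB},\qquad\cD_u(\theta_u),\qquad H(R|B)_{\theta_u},\qquad H(OB)_{\cD_u(\theta_u)}-H(B)_{\theta_u}.
\]
These involve at most $2\Delta^2$ real parameters. By Carath\'eodory's theorem, $2\Delta^2+1$ values of $u$ suffice. A subsequence of the reduced schemes converges to a $0$-scheme satisfying (\ref{eq:r}) and (\ref{eq:sum}). This proves Theorem~\ref{thm:classical}.

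\subsection{Failure of the strong converse}

\begin{theorem}\label{thm:strong}
Let $\varphi_1,\dots,\varphi_4$ be pure qubit states whose Bloch vectors form a regular tetrahedron, let $\rho^{AB}=\frac14\sum_z\proj{\varphi_z}\otimes\proj z$, and let the POVM be $\Lambda^{(N)}$. Every achievable pair satisfies $r+s\geq\log N-1$. However, for every $n$ there is a code with $|\cL|=2^n$, $|\cM|=1$, and error at most $\sqrt{1-\pi/4}<0.47$.
\end{theorem}

The gap is positive for $N\geq5$. It concerns the sum rate without feedback, so it does not conflict with \cite{LWD}.

\begin{proof}
Take $R=Z$, and put $\ket{\chi_a}\equiv\sum_z\ip{a}{\varphi_z}\ket{zz}^{RB}$. For $a\neq0$, at least three coefficients are nonzero. In $\omega$, the outcome $x$ leaves $RB$ in the entangled pure state proportional to $\chi_{e_x}$.

By Theorem~\ref{thm:classical} it suffices to consider a one-copy $0$-scheme, realized by a POVM $\{\Gamma_w\}$. If $K$ is a Kraus operator of $\cD_w$ for the outcome $x$, then $(\one\otimes K)\chi_a$ is a multiple of $\chi_{e_x}$ for every $a$ in the support of $\Gamma_w$. Suppose that $\Gamma_w$ has rank two. Then $(\one\otimes K)\chi_a=0$ for some $a\neq0$, so $K$ annihilates at least three basis vectors. Every $(\one\otimes K)\chi_{a'}$ is then a product vector and a multiple of $\chi_{e_x}$, and so it vanishes. As this holds for all $K$, it contradicts trace preservation. Hence each $\Gamma_w$ has rank one.

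Since $RB$ is pure given $X$, the variables $W$ and $Z$ are independent given $X$. This means that $\bra{\varphi_z}\Gamma_w\ket{\varphi_z}=\sum_xp(w|x)\bra{\varphi_z}\Lambda_x\ket{\varphi_z}$ for all $z$. The four projectors $\proj{\varphi_z}$ span the qubit operators, so $\Gamma_w=\sum_xp(w|x)\Lambda_x$. Only one term can be nonzero, so $W$ determines the uniform variable $X$. As $I(W;B)_\theta\leq H(RB)_\psi=1$, (\ref{eq:sum}) gives $r+s\geq\log N-1$.

For the code we use a random measurement, as in state merging \cite{HOW}. Here $z$ denotes a string of length $n$. Alice measures $A^n$ in an orthonormal basis $\{a_w\}$ and sends $w$. Bob applies the isometry
\[
\ket z\mapsto e^{-i\arg\ip{a_w}{\varphi_z}}\ket{\varphi_z}\ket z.
\]
With his new register in the role of $A^n$, the resulting state $\tau$ satisfies
\[
\Tr\{\tau\psi^{\otimes n}\}=\sum_w\Bigl(4^{-n}\sum_z|\ip{a_w}{\varphi_z}|\Bigr)^2.
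\]
Let $g$ be a standard complex Gaussian vector in dimension $2^n$. Its direction $a$ is uniform and independent of its length. For every unit vector $\varphi$ we thus have $\sqrt\pi/2=\E|\ip g\varphi|\leq2^{n/2}\,\E|\ip a\varphi|$. By Jensen's inequality, the displayed overlap averages to at least $\pi/4$ over Haar-random bases. For some basis, $\tau$ is therefore within $\sqrt{1-\pi/4}$ of $\psi^{\otimes n}$. Bob finishes by measuring his new register.
\end{proof}

\section{Uncomputability of the communication cost}\label{sec:uncomputable}

\subsection{Uncomputability theorem}

An \emph{instance} is a state $\rho^{AB}$ and a POVM $\Lambda$ on $A$, with all matrix entries in $\mathbb Q(i)$.

\begin{theorem}[Uncomputability]\label{thm:uncomputable}
The set of instances with $C(\rho,\Lambda)>\log|A|$ is not recursively enumerable. Moreover, no algorithm computes $C(\rho,\Lambda)$ to within additive error $1$ for all instances.
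\end{theorem}

An entropic expression optimized over states and channels of computably bounded dimension, under closed polynomial constraints with computable rational coefficients, can be approximated to any precision. So no formula of that kind equals $C$ on all instances.

Write $\tr$ for the normalized trace. The \emph{Gram matrix} of unitaries $U_1,\dots,U_d$ of equal size is $(\tr U_zU_{z'}^\dagger)_{z,z'}$. Let $\cC_d$ be the convex hull of these matrices over all sizes that are powers of two, and let $\cF_d$ be its closure. Taking direct sums and padding with identity matrices shows that $\cF_d$ is also the closure of the set of Gram matrices of unitaries of arbitrary size. This set was studied by Dykema and Juschenko \cite{DJ}.

Call a tuple $\varphi=(\varphi_1,\dots,\varphi_d)$ of unit vectors in $\mathbb Q(i)^d$ \emph{admissible} if none of their coordinates is zero, and put $G(\varphi)_{zz'}\equiv\ip{\varphi_{z'}}{\varphi_z}$. With $\Phi$ the Bell state $(\ket{00}+\ket{11})/\sqrt2$, define
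\[
\ket\psi\equiv\Bigl(\frac1{\sqrt d}\sum_z\ket{\varphi_z}^{A_1}\ket z^Z\ket z^{B_1}\Bigr)\ket\Phi^{A_2B_2}\ket\Phi^{\tilde A_2R_2}\ket\Phi^{A_3R_3}.
\]
Here $A=A_1A_2\tilde A_2A_3$, $B=B_1B_2$, and $R=ZR_2R_3$. Put $N\equiv8d=|A|$. The POVM has outcome $X=(Y,X_2,X_3)$ and is a product of three measurements:
\begin{enumerate}
\item the standard basis measurement of $A_1$, with outcome $Y$;
\item the Bell measurement of $A_2\tilde A_2$, with outcome $X_2$;
\item the POVM $\{\frac2N\proj{v_x}\}$ on $A_3$, with outcome $X_3$, where the $N$ vectors $v_x\in\mathbb Q^2$ form $N/2$ orthonormal bases and no two are proportional.
\end{enumerate}
Write $C(\varphi)$ for the cost of this instance. The second measurement is entanglement swapping, so it lends the parties one ebit per copy and obliges them to use all of it at the end. The third measurement exhausts a total rate of $\log N$.

\begin{lemma}\label{lem:reduction}
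Let $\varphi$ be admissible. If $G(\varphi)\in\cC_d$, then $C(\varphi)\leq\log N$. If $C(\varphi)\leq\log N$, then $G(\varphi)\in\cF_d$.
\end{lemma}

\subsection{Achievability when the Gram matrix lies in $\cC_d$}

Write $G\equiv G(\varphi)$ as the expected Gram matrix of a random tuple of unitaries with finitely many values. After tensoring with identities, all of them have the same size $2^k$ with $k\geq1$. We iterate the twirl of \cite[Proposition~3.4]{HM} on a single ancilla. Take independent samples $U^{(1)},\dots,U^{(k)}$ of the tuple and independent uniform $k$-qubit Pauli operators $P_0,\dots,P_k$. Call all these choices $W_0$. For a string $z$ of length $k$, define
\[
V_z\equiv P_0U^{(1)}_{z_1}P_1U^{(2)}_{z_2}\cdots U^{(k)}_{z_k}P_k,\qquad
\ket{\xi_{W_0}}\equiv d^{-k/2}\sum_z\ket{zz}^{Z^kB_1^k}(\one\otimes V_z)\ket{\Phi^{\otimes k}}^{R_2^kB_2^k}.
\]
Averaging over a Pauli conjugation maps an operator $Q$ to $(\tr Q)\one$. Working outward from $P_k$, we obtain
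\[
\E\,V_zQV_{z'}^\dagger=(\tr Q)\Bigl(\prod_tG_{z_tz'_t}\Bigr)\one.
\]
So the average of $\xi_{W_0}$ is the marginal of $\psi^{\otimes k}$ on $Z^kR_2^kB^k$.

Let $W=(W_0,X_3^k)$, with $X_3^k$ uniform and independent of $W_0$, and let $\theta_W=\xi_{W_0}\otimes v_{X_3^k}$. These states average to $(\psi^{RB})^{\otimes k}$. Each $\xi_{W_0}$ is maximally entangled between $Z^kR_2^k$ and $B^k$, and $ZR_2$ is maximally mixed in $\omega$. By Lemma~\ref{lem:uhlmann}, Bob can therefore prepare the target state of the first two measurements exactly, whatever $W_0$ is. He reads $X_3^k$ from $W$. This is a $0$-scheme on $k$ copies with
\[
I(W;R^k|B^k)_\theta\leq kH(A)_\psi\leq k\log N,\qquad I(W;X^kR^kB^k)_\sigma=k\log N.
\]
Theorem~\ref{thm:general}(a) gives $C(\varphi)\leq\log N$.

\subsection{Converse: a code yields unitaries}

Suppose that $C(\varphi)\leq\log N$. Take codes with error $\epsilon=o(1)$ and $\log|\cL||\cM|\leq n\log N+o(n)$. The instance stays fixed as $n\to\infty$. Let $\{\Gamma_w\}$ be the POVM on $A^n$ that produces $W=LM$. We may assume that Alice uses the Kraus operators $\sqrt{\Gamma_w}$ and keeps the measured system. Put $F\equiv A^nR_3^n$, and let $\Phi_n\equiv\Phi^{\otimes n}$ on $R_2^nB_2^n$.

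\textbf{Step 1: returning the ebits.} Measure $Z^n$ in the standard basis, which commutes with everything the parties do. Given $W=w$ and $Z^n=z^n$, and before Bob acts, $B_1^n$ is in the state $\ket{z^n}$ and $FR_2^nB_2^n$ is in the pure state
\begin{equation}
\ket{\xi_{w,z^n}}\equiv p(w|z^n)^{-1/2}\sqrt{\Gamma_w}\,\ket{\varphi_{z^n}}\ket\Phi^{\otimes3n}.\label{eq:xi}
\end{equation}
We claim that there are unitaries $V_{w,z^n}$ on $B_2^n$ and unit vectors $f_{w,z^n}$ in $F$ such that
\begin{equation}
\E\,\bigl\|\xi_{W,Z^n}-(V_{W,Z^n}\Phi_n)\otimes f_{W,Z^n}\bigr\|^2\leq8\epsilon.\label{eq:unitary}
\end{equation}
For pairs of probability zero, these objects are chosen arbitrarily.

Follow Bob's instrument by the Pauli correction determined by $X_2^n$. In $\omega^{\otimes n}$ this correction leaves $R_2^nB_2^n$ in the state $\Phi_n$. For fixed $(w,z^n)$, we thus have a channel on $B_2^n$ that takes $\xi=\xi_{w,z^n}$ to a state passing the test $\Phi_n$ with some probability $1-\epsilon'$, where $\E\epsilon'\leq\epsilon$. Let $S:B_2^n\to B_2^nE$ be an isometric dilation of this channel. There is a unit vector $\zeta$ in $FE$ with $\ip{\Phi_n\otimes\zeta}{S\xi}=\sqrt{1-\epsilon'}$.

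The support projector $\Pi$ of $\xi^{R_2^nF}$ has rank at most $|B_2^n|=2^n$, and it fixes $S\xi$. Therefore
\[
1-\epsilon'\leq\Tr\bigl\{\Pi\,(2^{-n}\one\otimes\zeta^F)\bigr\}\leq\|\zeta^F\|_\infty.
\]
So $\zeta$ has overlap at least $\sqrt{1-\epsilon'}$ with a product vector $f\otimes e$. Unit vectors with such an overlap are within $\sqrt{2\epsilon'}$ in norm, and hence $\|S\xi-\Phi_n\otimes f\otimes e\|^2\leq8\epsilon'$. The marginals of these two vectors on $R_2^nF$ are purified on $B_2^n$ by $\xi$ and $\Phi_n\otimes f$. Uhlmann's theorem now gives a unitary $V$ on $B_2^n$ with $\|\xi-(V\Phi_n)\otimes f\|^2\leq8\epsilon'$, which proves (\ref{eq:unitary}). In particular, $F$ passes the test $\proj{f_{W,Z^n}}$ with probability at least $1-8\epsilon$.

\textbf{Step 2: the third measurement uses up the rate.} By Lemma~\ref{lem:uhlmann}, the final state of $WA^nX^nR^nB^n$ is within $o(1)$ of an exact extension $\tau$ of $\omega^{\otimes n}$ in which $W$ and $X^n$ are classical. In this step and the next we work in $\tau$, with $Z^n$ measured. The test of Step 1 still passes with probability $1-o(1)$.

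Given $X^n$, the state of $R^nB^n$ in $\omega^{\otimes n}$ is pure, so in $\tau$ it is uncorrelated with $WA^n$. Consequently, given $(W,X^n)$, the variables $Z_t$ are independent with laws $p(z|Y_t)$, they are uncorrelated with $F$, and $R_3^n$ is in the state $v_{X_3^n}$. We will twice use the fact that, for a state $\gamma$ and unit vectors $a,a'$,
\begin{equation}
\bra a\gamma\ket a+\bra{a'}\gamma\ket{a'}\leq1+|\ip a{a'}|.\label{eq:two}
\end{equation}

Let $\kappa<1$ be the largest modulus of an overlap between distinct $v_x$. It also bounds the overlaps between distinct strings. Given $(W,Z^n,X_3^n)$, the test passes with probability at most $\bra{v_{X_3^n}}f_{W,Z^n}^{R_3^n}\ket{v_{X_3^n}}$. By (\ref{eq:two}), for each value of $(W,Z^n)$ this exceeds $(1+\kappa)/2$ for at most one string. So $(W,Z^n)$ determines $X_3^n$ with probability $1-o(1)$, and Fano's inequality gives $H(X_3^n|WZ^n)=o(n)$. Since $X_3^n$ is uniform and independent of $Y^nZ^n$,
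\[
n\log N+o(n)\geq H(W)\geq I(W;Y^nX_3^n|Z^n)\geq I(W;Y^n|Z^n)+n\log N-o(n).
\]

As before, let $T$ be a uniform coordinate, $J=(Z_t)_{t\neq T}$, and $U=(W,T,J)$. Subadditivity gives
\[
I(U;Y_T|Z_T)\leq\tfrac1nI(W;Y^n|Z^n)=o(1).
\]
Admissibility implies that $\mu\equiv\min_{y,z}p(z|y)>0$. The channel $p(z|y)$ can thus be realized by ignoring its input with probability $d\mu$. Since $U-Y_T-Z_T$ is a Markov chain, $I(U;Z_T)\leq(1-d\mu)I(U;Y_T)$, and so
\[
d\mu\,I(U;Z_T)\leq d\mu\,I(U;Y_T)\leq I(U;Y_T)-I(U;Z_T)=I(U;Y_T|Z_T)=o(1).
\]
By Pinsker's inequality, the law of $U$ given $Z_T=z$ is within $o(1)$ of the law of $U$, for each $z$. The joint law of $(U,Z_T)$ in the actual protocol is within $o(1)$ of that in $\tau$. We may therefore interchange all these laws of $U$ in expectations of bounded quantities, at a cost $o(1)$.

\textbf{Step 3: $f$ barely depends on one coordinate.} For $u=(w,t,j)$ and a letter $z$, write $\xi_{u,z}$, $V_{u,z}$, and $f_{u,z}$ for the objects of Step 1 attached to $w$ and the string equal to $z$ at position $t$ and to $j$ elsewhere. Let $\gamma$ be the state of $F$ given $(W,X^n)$. The test fails with probability
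\[
\E\sum_zp(z|Y_T)\bigl(1-\bra{f_{U,z}}\gamma\ket{f_{U,z}}\bigr)=o(1).
\]
As $p(z|y)\geq\mu$, we have $\E\bra{f_{U,z}}\gamma\ket{f_{U,z}}\to1$ for every $z$. Then (\ref{eq:two}) gives $\E|\ip{f_{U,1}}{f_{U,z}}|\to1$. Move a phase from $f_{u,z}$ into $V_{u,z}$ so that this overlap is nonnegative. Together with (\ref{eq:unitary}), this gives
\begin{equation}
\E\,\bigl\|\xi_{U,z}-(V_{U,z}\Phi_n)\otimes f_{U,1}\bigr\|^2=o(1)\qquad\text{for every }z.\label{eq:common}
\end{equation}

\textbf{Step 4: reading off the Gram matrix.} We compare strings that differ in one coordinate, as in \cite[Section~2]{HM}. Use (\ref{eq:xi}) and $\sum_w\Gamma_w=\one$, and average over $(t,j)$. With $p(u|z)$ the law of $U$ given $Z_T=z$ in the actual protocol, we get
\[
G_{zz'}=\sum_u\sqrt{p(u|z)p(u|z')}\,\ip{\xi_{u,z'}}{\xi_{u,z}}
=\E\tr\bigl(V_{U,z}V_{U,z'}^\dagger\bigr)+o(1).
\]
The second equality uses Step 2 and (\ref{eq:common}). The matrix of expectations lies in $\cC_d$, so $G\in\cF_d$. This proves Lemma~\ref{lem:reduction}.

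\subsection{Reduction from the halting problem}

We use the following result of Ji, Natarajan, Vidick, Wright, and Yuen \cite[Sections~1.2 and~12.2]{MIP}. An algorithm maps each Turing machine to a finite two-player game. If the machine does not halt, every finite-dimensional entangled strategy wins with probability at most $1/2$. If it halts, a finite-dimensional synchronous strategy wins with certainty. Such a strategy is a mixture of strategies with probabilities $\tr(P_{qa}P_{q'a'})$, where $\{P_{qa}\}_a$ is a projective measurement for each question $q$ \cite{PSSTW}. In the halting case there is thus a perfect strategy of this last form.

Given the game, consider tuples consisting of a unitary $U_0$ and two unitaries $S_{qa},T_{qa}$ for every question $q$ and answer $a$. Let $d$ be the length of such a tuple. With $P_{qa}\equiv(U_0-S_{qa})/2$ and $\|Q\|_2^2\equiv\tr QQ^\dagger$, define
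\[
h\equiv\sum_{q,a}\|5T_{qa}-3U_0-4iS_{qa}\|_2^2+\sum_q\Bigl\|U_0-\sum_aP_{qa}\Bigr\|_2^2+\sum_{\text{losing}}\bigl|\tr P_{qa}P_{q'a'}^\dagger\bigr|^2.
\]
The last sum runs over rejected answer pairs for question pairs of positive probability. This is an explicit rational polynomial in the real and imaginary parts of the Gram matrix of the tuple.

\begin{lemma}\label{lem:halt}
The machine halts if and only if $h$ has a zero in $\cF_d$.
\end{lemma}

\begin{proof}
From a perfect strategy take $U_0=\one$, $S_{qa}=\one-2P_{qa}$, and $T_{qa}=(3\cdot\one+4iS_{qa})/5$. These are unitary and give $h=0$.

Conversely, a zero in $\cF_d$ gives a sequence of tuples with $h\to0$. Multiplying on the right by $U_0^\dagger$, we may assume that $U_0=\one$. For a unitary $S$,
\[
(3\cdot\one+4iS)^\dagger(3\cdot\one+4iS)=25\cdot\one+12i(S-S^\dagger).
\]
So the first sum in $h$ forces $\|S_{qa}-S_{qa}^\dagger\|_2\to0$. The positive contractions $E_{qa}\equiv P_{qa}^\dagger P_{qa}=P_{qa}+(S_{qa}-S_{qa}^\dagger)/4$ then satisfy $\|E_{qa}-P_{qa}\|_2\to0$, and their sums $\Sigma_q\equiv\sum_aE_{qa}$ satisfy $\|\Sigma_q-\one\|_2\to0$. Conjugate the $E_{qa}$ by $\max(\Sigma_q,1)^{-1/2}$, and add $\one-\min(\Sigma_q,1)$ to one of them. This produces POVMs at distance $o(1)$ in $\|\cdot\|_2$. Let the players use these POVMs and their transposes on a maximally entangled state. By the last sum in $h$, they lose with probability $o(1)$, so the machine halts.
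\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uncomputable}]
Suppose that the instances with $C>\log|A|$ can be enumerated. Then so can the admissible tuples with $C(\varphi)>\log8d$, which we call \emph{costly}. We show how to certify that a machine does not halt.

Work in the affine space of Hermitian $d\times d$ matrices with unit diagonal, and let $\|\cdot\|_{\max}$ be the largest modulus of an entry. The set $\cC_d$ contains the ball of radius $d^{-2}$ about $\one$. To see this, take independent random signs as scalar unitaries, except that $U_z=\lambda U_{z'}$ for one pair $z<z'$ and a phase $\lambda$. The expected Gram matrix has $\lambda$ at $(z,z')$ and zero elsewhere above the diagonal. Mixing over phases and pairs gives the ball.

For each costly $\varphi$ and each rational $c\in(0,1)$, consider the open ball
\[
\mathcal O(\varphi,c)\equiv\bigl\{G:\|(1-c)G+c\one-G(\varphi)\|_{\max}<cd^{-2}\bigr\}.
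\]
It is disjoint from $\cF_d$. Otherwise it would contain some $G\in\cC_d$, and $G(\varphi)$ would be a convex combination of $G$ and a point within $d^{-2}$ of $\one$. Then $G(\varphi)\in\cC_d$, contrary to Lemma~\ref{lem:reduction}.

These balls cover every positive semidefinite $G\notin\cF_d$. Indeed, $(1-c)G+c\one\notin\cF_d$ for small $c$. Rational points are dense in the unit sphere, so some admissible $\varphi$ has $G(\varphi)$ outside $\cF_d$ and at distance less than $cd^{-2}$ from this matrix. By Lemma~\ref{lem:reduction}, this $\varphi$ is costly.

The set $\mathcal Z\equiv\{G\geq0:h(G)=0\}$ is compact. By Lemma~\ref{lem:halt}, the machine fails to halt exactly when finitely many of the balls cover $\mathcal Z$. Whether a given finite family covers $\mathcal Z$ is a first-order statement about the real numbers, and so is decidable \cite{Tarski}. Enumerating the finite families would therefore enumerate the machines that do not halt, which is impossible.

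Finally, $C(\rho^{\otimes m},\Lambda^{\otimes m})=mC(\rho,\Lambda)$. Codes for $n$ copies of the larger instance are the same as codes for $mn$ copies of the smaller one, and fewer than $m$ leftover outcomes can be sent uncompressed. An algorithm with additive error $1$ would thus approximate $C$ to any precision, and would enumerate the instances with $C>\log|A|$.
\end{proof}

\section{Conclusion}

A receiver who restores his side information only on average can simulate a measurement at much lower rates than (\ref{eq:old}) allows. We characterized the resulting region for all finite-dimensional sources, gave a single-letter formula for classical side information, and showed that the strong converse fails and that the general cost is uncomputable.

Some questions remain. Our uncomputability proof uses rank-deficient sources and depends on the absence of any spare entanglement. Is the cost computable for full-rank sources, or with a sublinear supply of ebits? Does Theorem~\ref{thm:classical} extend to all separable sources? How does the region depend on a fixed nonzero error?

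\appendix

\section{Covering and packing}

The following are the usual typical-subspace estimates. We include the proof because we need constants that do not depend on the ensemble.

\begin{lemma}\label{lem:cover}
Let $\{p(w),\alpha_w^K\}$ be a finite ensemble with average $\alpha$, and let $D\geq\log|K|+3$ and $\eta>0$. Put $\chi=I(W;K)$, $\gamma=D^2/(b\eta^2)$, and $\beta=2\gamma+4\sqrt\gamma+4\cdot2^{-b\eta/2}$. Draw $T$ words independently from $p^{\otimes b}$, and consider the corresponding product states.
\begin{enumerate}
\item[(i)] If $T\geq2^{b(\chi+3\eta)}$, their average has expected distance at most $\beta$ from $\alpha^{\otimes b}$.
\item[(ii)] If $T\leq\lceil2^{b(\chi-3\eta)}\rceil$, a POVM identifies the index with expected average error at most $\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Sample an eigenvalue $\lambda$ of a state on $K$ with probability $\lambda$. Then $\Pr\{-\log\lambda>\log|K|+u\}\leq2^{-u}$, so $\E(\log\lambda)^2\leq(\log|K|+\sqrt2/\ln2)^2\leq D^2$. Let $\Pi$ project onto the eigenvalues of $\alpha^{\otimes b}$ in the range $2^{-b(H(K)\pm\eta)}$. For a word $w$, let $\Pi_w$ project onto those of the product state $\alpha_w$ in the range $2^{-b(H(K|W)\pm\eta)}$. Chebyshev's inequality gives $\Tr\Pi\alpha^{\otimes b}\geq1-\gamma$ and $\E\Tr\Pi_w\alpha_w\geq1-\gamma$.

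Put $\tilde\alpha_w=\Pi\Pi_w\alpha_w\Pi_w\Pi$. By Lemma~\ref{lem:gentle}, $\E\|\alpha_w-\tilde\alpha_w\|_1\leq\gamma+2\sqrt\gamma$. By the Cauchy--Schwarz inequality and independence, the sample mean of the $\tilde\alpha_w$ differs from its expectation, in expected trace norm, by at most
\[
\bigl(\Tr\Pi\cdot\E\Tr\tilde\alpha_w^2/T\bigr)^{1/2}\leq\bigl(2^{b(\chi+2\eta)}/T\bigr)^{1/2}.
\]
The triangle inequality gives (i).

For (ii), use the square-root measurement of the operators $\Pi\Pi_w\Pi$. The Hayashi--Nagaoka inequality \cite{HN} states that $\one-(S+S')^{-1/2}S(S+S')^{-1/2}\leq2(\one-S)+4S'$ for $0\leq S\leq\one$ and $S'\geq0$. It bounds the expected error by $2(\gamma+2\sqrt\gamma)+4(T-1)2^{-b(\chi-2\eta)}\leq\beta$.
\end{proof}

\section{Useful lemmas}

\begin{lemma}[Consequences of Uhlmann's theorem \cite{Uhl,HJW}]\label{lem:uhlmann}
A party holding a purification of a state $\alpha^K$ can prepare any extension of it by a local channel. If $\beta^K$ is within $\epsilon$ of $\alpha^K$, then every extension $\alpha^{KK'}$ is within $\sqrt{2\epsilon}$ of some extension $\beta^{KK'}$. Registers that are classical in $\alpha^{KK'}$, and also in $\beta^K$ if they belong to $K$, may be taken classical in $\beta^{KK'}$ by dephasing them.
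\end{lemma}

\begin{lemma}[Gentle measurement \cite{W99,ON}]\label{lem:gentle}
If $\alpha$ is a state, $0\leq S\leq\one$, and $\Tr S\alpha\geq1-\epsilon$, then $\|\alpha-\sqrt S\alpha\sqrt S\|_1\leq2\sqrt\epsilon$. By concavity, the same holds on average over random pairs $(\alpha,S)$.
\end{lemma}

\begin{lemma}[Continuity of conditional entropy \cite{AF,W16}]\label{lem:afw}
If two states on $KK'$ are within $\epsilon\leq1$, their conditional entropies $H(K|K')$ differ by at most $2\epsilon\log|K|+(1+\epsilon)h_2(\epsilon/(1+\epsilon))$, where $h_2$ is the binary entropy.
\end{lemma}

\end{document}
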